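\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{EXAMPLE}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\boldsymbol{H}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Graph-cover Pseudocodewords and LP Decoding Thresholds of Large-girth LDPC Codes\\ over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
The linear-programming (LP) decoder of a code over $\ff_q$ is governed by the fundamental cone of the parity-check matrix. The inequalities of this cone are known only for very small $q$. We show that a simple approximate description appears as $q\to\infty$. Rank the nonzero symbols at each position at random, and record only the logarithm of the rank of each symbol. For Tanner graphs with logarithmic girth and bounded degrees (at least two for variables and three for checks), the records of graph-cover pseudocodewords are described, up to an arbitrarily small error, by one family of linear inequalities that does not involve $q$.

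This yields exact limiting thresholds of LP decoding. Take a regular graph of this kind with check degree $d$ and random edge labels in $\ff_{2^m}$. Transmit over a binary-input symmetric channel with capacity $C$ and an integrable log-likelihood ratio. For large $m$, the word error probability tends to zero with the length if $1-C<1/(d-1)$, and to one if $1-C>1/(d-1)$. We also obtain a criterion for general protographs with random binary images, and nonbinary LDPC codes that approach capacity under LP decoding.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes over large fields have been studied since the work of Davey and MacKay~\cite{DM}. The linear-programming (LP) decoder of~\cite{FWK} was extended to such codes in~\cite{FSBG}. Its failures are caused by \emph{graph-cover pseudocodewords}, which generate the \emph{fundamental cone} of the parity-check matrix~\cite{VK},~\cite{FSBG}.

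This cone was characterized for binary codes by Koetter et al.~\cite{KLVW}, and for ternary codes by Skachek~\cite{Sk}, who pointed out that the description becomes more complicated as the field grows. Even where the inequalities are known, they have led only to bounds on the noise threshold of the decoder. For binary $(3,6)$-regular codes of logarithmic girth on the binary symmetric channel, the threshold is at least $0.05$~\cite{ADS} and at most $1/6$~\cite{VK-bounds}. Suitable nonbinary LDPC codes correct a constant fraction of errors~\cite{GB}. Capacity was attained in~\cite{FS} by expander codes, whose local codes are stronger than single parity checks.

In this work, we describe the pseudocodewords in the limit of large $q$, for Tanner graphs with bounded degrees and logarithmic girth. Instead of listing facets, we describe how a pseudocodeword can distribute its mass among the more likely and the less likely symbols. When the order of the symbols is random, the inequalities~(\ref{eq:main}) below are approximately necessary (Theorem~\ref{thm:nec}) and, for check degrees at least three, approximately sufficient (Theorem~\ref{thm:suf}). Section~\ref{sec:thr} applies this to binary-input symmetric channels and to orthogonal signaling. It gives a decoding criterion for protographs, a closed formula for the limiting threshold of a class of graphs that includes the regular ones, and capacity-approaching codes.

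Several tools are borrowed. The use of logarithmic girth in LP decoding is due to~\cite{KV-block} and~\cite{ADS}, and the use of constant pseudocodewords for converse bounds to~\cite{VK-bounds}. Random binary images are close to the ensembles of~\cite{RU}. Counting extensions by second moments, with an irrational exponent to prevent ties, comes from the theory of sparse random graphs~\cite{ShSp},~\cite{Sp}.

\section{Definitions and Settings}

Let $\cH$ be a parity-check matrix over $\ff=\ff_q$, with column set $\cI=\{1,\dots,n\}$ and row set $\cJ$. Let $\cI_j$ be the support of row $j$, and let $\ff^*=\ff\setminus\{0\}$. The Tanner graph $\graph$ joins the variable vertex (or \emph{position}) $i$ to the check $j$, by an edge labeled $H_{j,i}$, whenever $i\in\cI_j$. We call $\graph$ \emph{$\Delta$-bounded} if all its degrees lie between $2$ and $\Delta$. We write $\|\cdot\|$ for the $\ell_1$ norm, and $x_+=\max\{x,0\}$.

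\begin{definition}
An \emph{$M$-cover} of $\graph$ is a graph $\tilde\graph$ with an $M$-to-one homomorphism $\Pi$ onto $\graph$ that is bijective on every neighborhood. Its edges inherit their labels from $\graph$. A \emph{graph-cover pseudocodeword} is an assignment of symbols $p_u\in\ff$ to the variable vertices of a cover that satisfies all its checks. Its matrix $\bF=(f_i^{(\alpha)})_{\alpha\in\ff^*,\,i\in\cI}$ counts the vertices $u\in\Pi^{-1}(i)$ with $p_u=\alpha$.
\end{definition}

For a set $S$ of variable vertices, $\cN_S(c)$ denotes the set of neighbors of the check $c$ in $S$. The support of a pseudocodeword is a \emph{stopping set}, that is, $|\cN_S(c)|\ne1$ for all $c$.

\begin{definition}
Let $\cK_j$ be the cone generated by the $0/1$ matrices of the local codewords of row $j$, with columns indexed by $\cI_j$. The \emph{fundamental cone} $\cK(\cH)$ consists of the nonnegative matrices whose restriction to $\cI_j$ lies in $\cK_j$ for all $j\in\cJ$.
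\end{definition}

We use the following facts from~\cite{FSBG}. The cone $\cK(\cH)$ is the conic hull of the polytope of the LP decoder, and it is generated by the pseudocodeword matrices. On a symmetric channel $W$ one may assume that the zero word is sent. Given the output $y$, define the costs
\[
\lambda_i(\alpha)=\log_q\frac{W(y_i|0)}{W(y_i|\alpha)},\qquad
\langle\lambda,\bF\rangle=\sum_{i,\alpha}\lambda_i(\alpha)f_i^{(\alpha)} .
\]
If ties count as errors, the decoder is correct exactly when $\langle\lambda,\bF\rangle>0$ for all nonzero $\bF\in\cK(\cH)$.

A sequence of graphs with $n\to\infty$ has \emph{logarithmic girth} if the girth is at least $\kappa\ln n$ for some fixed $\kappa>0$. Every graph has such a sequence of covers, by the method of~\cite{Mar}. Assign free generators of a free subgroup of $SL_2(\mathbb Z)$ to the edges, and let them act on $SL_2(\mathbb Z/p\mathbb Z)$. A cycle in the resulting cover gives a reduced word that is trivial modulo $p$, and such a word has length $\Omega(\log p)$.

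\begin{definition}
A \emph{ranking} at position $i$ is a bijection $\sigma_i:\{1,\dots,q-1\}\to\ff^*$. The \emph{exponent} of the symbol $\alpha=\sigma_i(r)$ is $\rho_i(\alpha)=\log_q r$. For $h\in[0,1]$, put $a(h)=\min\{q-1,\lceil q^h\rceil\}$.
\end{definition}

We consider two random models.
\begin{itemize}
\item \emph{Model A.} The edge labels are arbitrary. The rankings are independent, and for $r\ne r'$ the pair $(\sigma_i(r),\sigma_i(r'))$ is uniform over the pairs of distinct elements of $\ff^*$.
\item \emph{Model B.} The rankings are arbitrary. The edge labels are independent and uniform in $\ff^*$.
\end{itemize}

\begin{example}\label{ex:schemes}
Rank the symbols by increasing cost. The models then arise from the following transmission schemes.

\emph{Scheme I.} Here $q=2^m$ and the labels are arbitrary. Each symbol is expanded in its own independent uniformly random basis over $\ff_2$, known to the receiver. The bits are sent over a fixed memoryless binary-input output-symmetric channel with capacity $C>0$, whose log-likelihood ratio has a finite absolute mean. Break ties by a fixed order on bit patterns. Given the output, Model A holds, because $GL_m(\ff_2)$ is doubly transitive on nonzero vectors.

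\emph{Scheme II.} This is the same as Scheme I, but with one fixed basis and with independent uniform labels. Given the output, Model B holds.

\emph{Scheme III.} The field and the labels are arbitrary. The symbols are sent as $q$ orthogonal signals in white Gaussian noise, with $E_s/N_0=C\ln q$ for a fixed $C\in(0,1)$. Given the sorted costs, the rankings are uniform, so Model A holds.
\end{example}

\section{Codes over Small Fields}

We recall the known exact descriptions. For $q=2$, the matrix $\bF$ is a nonnegative vector, and the cone is given by
\begin{equation}\label{eq:binary}
\forall j\in\cJ,\ \forall\ell\in\cI_j:\quad f_\ell\le\sum_{i\in\cI_j\setminus\{\ell\}}f_i .
\end{equation}
For $q=3$, four families of inequalities are needed, two indexed by positions and two by pairs of positions~\cite{Sk}.

\begin{theorem}[\cite{KLVW},~\cite{Sk}]
For $q\in\{2,3\}$, a nonnegative integer matrix $\bF$ is a pseudocodeword matrix if and only if $\bF\in\cK(\cH)$ and $\sum_{i,\alpha}f_i^{(\alpha)}H_{j,i}\,\alpha=0$ in $\ff$ for all $j$.
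\end{theorem}

The inequalities for $q=4$ follow from~\cite{MRV}. Lists for $q=5$ and $q=7$ are conjectured in~\cite{RH}.

We need only one elementary fact about~(\ref{eq:binary}).

\begin{lemma}\label{lem:pairs}
A nonnegative vector in which no entry exceeds the sum of the others is a nonnegative combination of $0/1$ vectors of weight two. If the vector is integral with an even sum, the coefficients can be chosen integral.
\end{lemma}
\begin{IEEEproof}
Arrange the entries as consecutive arcs of a circle, and pair antipodal points.
\end{IEEEproof}

\section{Codes over Large Fields}

The following objects depend neither on the field nor on the edge labels.

\begin{definition}
An \emph{entropic labeling} of a cover consists of a nonempty stopping set $S$, called its support, a number $e_u\ge0$ for each $u\in S$, and a number $\delta_{c,u}\ge0$ for each edge $\{c,u\}$ with $u\in S$. We require that the \emph{height}
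\[
h_u=e_u+\sum_c\delta_{c,u}
\]
of every $u\in S$ be at most $1$. A check $c$ is \emph{satisfied} if
\begin{equation}\label{eq:main}
\forall\ell\in\cN_S(c):\ \sum_{u\in\cN_S(c)}\delta_{c,u}+\sum_{u\in\cN_S(c)\setminus\{\ell\}}e_u\ \ge\ 1,
\end{equation}
and is \emph{violated} otherwise. An \emph{entropic pseudocodeword} is an entropic labeling with no violated check.
\end{definition}

Informally, $u$ may use the $q^{h_u}$ symbols of lowest rank. The check $c$ keeps a fraction $q^{-\delta_{c,u}}$ of them, and $q^{e_u}$ symbols survive all checks.

\begin{example}\label{ex:const}
Suppose that the checks adjacent to every position have the same degrees $d_1\le d_2\le\dots\le d_s$, where $d_1\ge3$ and $s\ge2$. Take $M=1$, $S=\cI$ and $e_u=1/(d_2-1)$. Put $\delta_{c,u}=(d_2-d_1)/(d_1(d_2-1))$ if $c$ has degree $d_1$, and $\delta_{c,u}=0$ otherwise. Then~(\ref{eq:main}) holds at every check, and all heights are equal to
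\begin{equation}\label{eq:hstar}
h^*=\frac{d_2}{d_1(d_2-1)} .
\end{equation}
\end{example}

By a \emph{tree} we mean a subtree $T$ of a Tanner graph in which every check has degree at least two. A single variable vertex is a tree. Let $U(T)$ and $V(T)$ be its sets of variables and checks. For $h:U(T)\to[0,1]$, put
\begin{align*}
k(T)&=|U(T)|-|V(T)|=1+\sum_{c\in V(T)}(\deg_Tc-2),\\
\phi_h(T)&=\sum_{u\in U(T)}h_u-|V(T)|=k(T)-\sum_{u\in U(T)}(1-h_u).
\end{align*}
A subtree of $T$ is \emph{full} if it contains all neighbors in $T$ of each of its checks. An \emph{$S$-tree} is a tree with $U(T)\subseteq S$ that contains $\cN_S(c)$ for each of its checks $c$. A tree in a cover whose diameter is less than the girth of $\graph$ projects injectively, and we identify it with its image.

A \emph{solution} of $T$ is a vector $x\in\ff^{U(T)}$ that satisfies the checks of $T$, using only the edges of $T$. A tree can be grown from any full subtree $T_0$ by adding one check at a time, together with its children. Hence $T$ has $q^{k(T)}$ solutions, and each solution $y$ of $T_0$ has $q^{k(T)-k(T_0)}$ extensions. In a uniformly random extension, every entry is either uniform in $\ff$ or a fixed nonzero multiple of an entry of $y$.

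\begin{lemma}\label{lem:tree}
If an entropic labeling satisfies all checks of an $S$-tree $T$, and $T$ contains all edges from these checks to $S$, then $\phi_h(T)\ge0$.
\end{lemma}
\begin{IEEEproof}
Root $T$ at a variable, and sum~(\ref{eq:main}) over its checks, taking $\ell$ to be the parent of $c$. Each $e_u$ and each $\delta_{c,u}$ occurs at most once.
\end{IEEEproof}

The condition on edges will be automatic, since all our $S$-trees lie in cycle-free parts of the cover.

We next prove an approximate converse. Fix an irrational $\theta\in(0,1/2)$ and an integer $N\ge1$. Let $S$ be a stopping set in a cover of girth greater than $8N$, and let $h:S\to[0,1]$ be any function. Define
\begin{equation}\label{eq:round}
h'_u=1-\theta\left\lfloor(1-\theta)(1-h_u)/\theta\right\rfloor ,
\end{equation}
so that $(1-\theta)h_u+\theta\le h'_u\le\min\{1,h_u+2\theta\}$. Call $u\in S$ \emph{clean} if $\phi_h(T)\ge-\theta/2$ for every $S$-tree $T$ that lies within distance $2N$ of $u$. For such $u$ and $T$,
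\begin{equation}\label{eq:slack}
\phi_{h'}(T)\ge k(T)-(1-\theta)\left(k(T)+\tfrac\theta2\right)\ge\tfrac\theta2\,k(T).
\end{equation}
For $0\le L\le N$, let $e_u^L$ be the minimum of $\phi_{h'}$ over the $S$-trees that contain $u$ and lie within distance $2L$ of $u$.

\begin{lemma}\label{lem:settle}
There is $L<N$ such that all but at most $4|S|/(\theta^2N)$ clean vertices satisfy $e_u^L=e_u^{L+1}$. Call the clean vertices with this property \emph{settled}. There is an entropic labeling with support $S$ that has height $h'_u$ at each settled vertex $u$, and that satisfies each check $c$ for which all of $\cN_S(c)$ is settled.
\end{lemma}
\begin{IEEEproof}
Let $u$ be clean. The one-vertex tree shows that $e_u^L\le1$. By~(\ref{eq:slack}), $e_u^L$ is positive and equals $k-k'\theta$ for integers $1\le k\le2/\theta$ and $k'$. There are at most $4/\theta^2$ such numbers in $(0,1]$. Since $e_u^L$ is nonincreasing in $L$, the first claim follows by averaging over $L$.

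Among the trees in the definition of $e_u^L$, consider those in which $u$ has no neighbor other than $c$. Let $\delta^L_{c,u}\ge0$ be the maximum of $h'_u-\phi_{h'}(T)$ over these trees. Different branches can be chosen independently, so
\begin{align*}
e_u^L&=h'_u-\sum_c\delta^L_{c,u},\\
\delta^{L+1}_{c,\ell}&=\Big(1-\sum_{u\in\cN_S(c)\setminus\{\ell\}}(e_u^L+\delta^L_{c,u})\Big)_+ .
\end{align*}
The numbers $\delta^L_{c,\ell}$ are nondecreasing in $L$. Thus $\delta^{L+1}_{c,\ell}=\delta^L_{c,\ell}$ whenever $\ell$ is settled. Label the settled vertices by $e_u^L$ and $\delta^L_{c,u}$, and all other vertices of $S$ by $e_u=1$ and $\delta_{c,u}=0$. The second identity gives~(\ref{eq:main}).
\end{IEEEproof}

The next two lemmas will show that, in every pseudocodeword, most vertices are clean with respect to the exponents.

\begin{lemma}\label{lem:first}
Let $T$ be a tree in $\graph$. In either model, the probability that $T$ has a nowhere-zero solution $x$ with $\sum_u\rho_u(x_u)<|V(T)|-\theta/2$ is at most $2^{|V(T)|}(1+\ln q)^{|U(T)|}q^{-\theta/2}$.
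\end{lemma}
\begin{IEEEproof}
Fix ranks $(r_u)$, and put $x_u=\sigma_u(r_u)$. Expose the tree from a root downwards. Each check prescribes the value of its last child in Model A, or the last of its labels in Model B. So $x$ is a solution with probability at most $(q-1)^{-|V(T)|}$. The number of rank vectors with $\prod_ur_u\le X$ is at most $X\sum_{(r_u)}\prod_ur_u^{-1}\le X(1+\ln q)^{|U(T)|}$. Take $X=q^{|V(T)|-\theta/2}$.
\end{IEEEproof}

\begin{lemma}\label{lem:walk}
Let $\graph$ be $\Delta$-bounded with girth at least $\kappa\ln n\ge2$, and put $\beta=\Delta^{-2}\exp(-8/\kappa)$. Let $Z_i\ge0$, $i\in\cI$, be random weights. Suppose that, for every $l$, each path with $l$ positions has weight greater than $\epsilon l$ with probability at most $\beta^l$. Then, with probability at least $1-1/n$, every stopping set $S$ in every cover satisfies $\sum_{u\in S}Z_{\Pi(u)}\le\Delta\epsilon|S|$.
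\end{lemma}
\begin{IEEEproof}
Take $l=\lfloor(\kappa/2)\ln n\rfloor\ge(\kappa/4)\ln n$. At most $n\Delta^{2l}$ paths between positions contain exactly $l$ positions. With probability at least $1-1/n$, all of them have weight at most $\epsilon l$.

The graph formed by a nonempty $S$ and its adjacent checks has minimum degree at least two. Start a non-backtracking random walk in this graph along a uniformly random edge, directed from $S$ to a check. As in~\cite{AHL}, each later edge of the walk is also uniform. Hence each of the first $l$ variables of the walk equals a given $u\in S$ with probability at least $1/(\Delta|S|)$. By the girth assumption, this part of the walk projects to a path. Taking the expectation of its weight proves the claim.
\end{IEEEproof}

We turn to the construction of pseudocodewords. For a tree $T$ in $\graph$ with heights $h$, put
\[
A_u=\sigma_u(\{1,\dots,a(h_u)\}),\qquad \pi_u=\frac{a(h_u)}{q-1}\ge q^{h_u-1}.
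\]
Define a random measure on the solutions of $T$ by
\[
\nu_T(x)=q^{-k(T)}\prod_{u\in U(T)}\frac{\mathbf 1[x_u\in A_u]}{\pi_u} .
\]
The empty tree has $k=\phi_h=0$, and its measure is a unit mass.

\begin{lemma}\label{lem:second}
Assume Model A, and let $T_0$ be a full subtree of $T$ or the empty tree. Let $\omega>0$. Suppose that every nonempty full subtree $T'$ has $\phi_h(T')\ge\omega$, and that $\phi_h(T')\ge\phi_h(T_0)+\omega$ if $T'\supsetneq T_0$. Then the marginal $\bar\nu$ of $\nu_T$ on $T_0$ satisfies
\[
\big(\EE\|\bar\nu-\nu_{T_0}\|\big)^2\le2|U(T)|/q+2^{|U(T)|}q^{-\omega}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a nowhere-zero solution $y$ of $T_0$. Let $X(y)$ be the average, over the extensions $x$ of $y$, of $\prod_{u\notin T_0}\mathbf 1[x_u\in A_u]/\pi_u$. Then $\bar\nu(y)=\nu_{T_0}(y)X(y)$, the two factors are independent, and $\EE\|\nu_{T_0}\|\le1$. It therefore suffices to bound $\EE(X(y)-1)^2$.

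The mean $\EE X(y)$ is the fraction of extensions that are nowhere zero. It is at least $1-|U(T)|/q$.

Let $x,x'$ be independent uniform extensions, and let $D\supseteq U(T_0)$ be the set on which they agree. Two distinct symbols both lie in $A_u$ with probability at most $\pi_u^2$. Hence
\begin{equation}\label{eq:second}
\EE X(y)^2\le\EE\prod_{u\in D\setminus U(T_0)}q^{1-h_u}.
\end{equation}
No check of $T$ has exactly one neighbor outside $D$. Together with the checks that have no neighbor outside $D$, the set $D$ forms a disjoint union of full subtrees. Define $k(D)$ and $\phi_h(D)$ by summing over these subtrees. The rest of $T$ is a disjoint union of trees, so the solutions that vanish on $D$ form a space of dimension $k(T)-k(D)$.

The difference $x-x'$ is uniform in a space of dimension $k(T)-k(T_0)$. So a given $D$ occurs with probability at most $q^{k(T_0)-k(D)}$, and it contributes at most $q^{\phi_h(T_0)-\phi_h(D)}$ to~(\ref{eq:second}). This is $1$ for $D=U(T_0)$, and at most $q^{-\omega}$ for any other $D$. Thus $\EE X(y)^2\le1+2^{|U(T)|}q^{-\omega}$, as required.
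\end{IEEEproof}

A matrix that is close to all the local cones can be moved into $\cK(\cH)$ at a price that does not depend on $q$.

\begin{lemma}\label{lem:absorb}
Let $\graph$ be $\Delta$-bounded with check degrees at least three. Let $\bP$ be a nonnegative matrix whose restriction to $\cI_j$ is at $\ell_1$ distance $\zeta_j$ from $\cK_j$. Suppose that
\[
y_i\ge4(\Delta+1)\zeta_j\quad\mbox{and}\quad y_i\le\tfrac32y_{i'}
\]
for all $j$ and all $i,i'\in\cI_j$. Then adding $y_i/q$ to every entry of column $i$ of $\bP$, for all $i$, gives a matrix in $\cK(\cH)$.
\end{lemma}
\begin{IEEEproof}
Fix $j$, and write a nearest point of $\cK_j$ as a combination of local codewords. Whenever one of its entries exceeds that of $\bP$, decrease the coefficients of the codewords that use this entry until equality holds. The total decrease is at most $\zeta_j$. Thus, on $\cI_j$, the matrix $\bP$ is a point of $\cK_j$ plus a nonnegative remainder of norm at most $(\Delta+1)\zeta_j$.

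Consider an entry $(\alpha,i)$ of the remainder, and choose two other positions $i',i''\in\cI_j$. There are $q$ local codewords supported within $\{i,i',i''\}$ that have the symbol $\alpha$ at $i$. Their average is $1$ at $(\alpha,i)$, and $1/q$ throughout columns $i'$ and $i''$. Remove the whole remainder by subtracting such averages.

This leaves constant columns $y'_i/q$ with $\frac34y_i\le y'_i\le y_i$. No $y'_i$ exceeds the sum of two others, so Lemma~\ref{lem:pairs} applies. Each pair of positions is realized by averaging the $q$ local codewords supported within it.
\end{IEEEproof}

We can now prove the two halves of the characterization. The error is measured relative to the support in the first half, and relative to the length in the second.

\begin{theorem}\label{thm:nec}
For all $\Delta$, $\kappa>0$ and $\epsilon\in(0,1)$, the following holds when $q\ge q_0$ and $n\ge n_0$, where $q_0,n_0$ depend only on $\Delta,\kappa,\epsilon$. Let $\graph$ be $\Delta$-bounded with girth at least $\kappa\ln n$, and assume either model. With probability at least $1-1/n$, for every nonzero graph-cover pseudocodeword $(p_u)$ there is an entropic labeling, with the same cover and the same support $S$, that violates at most $\epsilon|S|$ checks and satisfies
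\[
\sum_{u\in S}\big|h_u-\rho_{\Pi(u)}(p_u)\big|\le\epsilon|S| .
\]
\end{theorem}
\begin{IEEEproof}
Take an irrational $\theta<\epsilon/4$, an integer $N\ge16\Delta/(\epsilon\theta^2)$, and $\epsilon'=\epsilon/(4\Delta^2)$. Call a position \emph{bad} if the event of Lemma~\ref{lem:first} occurs for some tree within distance $2N$ of it. This has probability at most some $b(q)$ that tends to zero as $q\to\infty$. Positions at mutual distances greater than $4N$ are bad independently. So a path with $l$ positions contains more than $\epsilon'l$ bad ones with probability at most $2^lb(q)^{\epsilon'l/\Delta^{4N+1}}$. For large $q$, Lemma~\ref{lem:walk} applies to the indicators of badness. Hence, with probability at least $1-1/n$, every stopping set $S$ has at most $\epsilon|S|/(4\Delta)$ vertices over bad positions.

Apply Lemma~\ref{lem:settle} to the function $u\mapsto\rho_{\Pi(u)}(p_u)$. The pseudocodeword restricts to a nowhere-zero solution of each $S$-tree within distance $2N$ of a vertex. So all vertices over the other positions are clean, and at most $\epsilon|S|/(2\Delta)$ vertices are not settled. These vertices are adjacent to at most $\epsilon|S|/2$ checks. At a settled vertex, the height differs from the exponent by at most $2\theta$.
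\end{IEEEproof}

\begin{theorem}\label{thm:suf}
For all $\Delta$ and $\epsilon\in(0,1)$, there are positive $\eta,q_0,g_0,B$ with the following property. Let $q\ge q_0$, and let $\graph$ be $\Delta$-bounded with check degrees at least three and girth at least $g_0$. Fix an entropic labeling of an $M$-cover that violates at most $\eta Mn$ checks. Assume Model A, or assume Model B and that all $\delta_{c,u}$ are zero.

Then there are numbers $h'_u\in[h_u,\min\{1,h_u+\epsilon\}]$ and a random matrix $\bF\in\cK(\cH)$, with column sums at most $12\Delta^2$, such that for any fixed numbers $\gamma_i(r)\in[-1,1]$,
\[
\Bigg|\sum_{i,r}\gamma_i(r)f_i^{(\sigma_i(r))}-\frac1M\sum_{u\in S}\sum_{r\le a(h'_u)}\frac{\gamma_{\Pi(u)}(r)}{a(h'_u)}\Bigg|\le\epsilon n
\]
with probability at least $1-B/n$.
\end{theorem}

In other words, $\bF$ behaves as if each $u\in S$ spread the mass $1/M$ evenly over the $a(h'_u)$ symbols of lowest rank.

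\begin{IEEEproof}
Take an irrational $\theta<\epsilon/2$, and define $h'$ by~(\ref{eq:round}). All sets $A_u$ and measures $\nu_T$ below use $h'$. Let $\xi>0$ be a constant, to be fixed in Step 3. We first construct a nonnegative random matrix $\bP$ such that:
\begin{itemize}
\item[(i)] each column has sum at most $2$, and depends only on the random choices within a bounded distance of its position;
\item[(ii)] $\EE\sum_j\zeta_j\le\xi n$, with $\zeta_j$ as in Lemma~\ref{lem:absorb};
\item[(iii)] if the rows are indexed by ranks, then $\EE\bP$ is within $\ell_1$ distance $\xi n$ of the evenly spread matrix described above.
\end{itemize}
Below, $o(1)$ refers to $q\to\infty$ with $\Delta,\theta,N$ fixed.

\emph{Step 1: Model A.} Apply Lemma~\ref{lem:settle} to $h$, taking $g_0>8N$. By Lemma~\ref{lem:tree}, a vertex is clean if no violated check lies within distance $2N$ of it. So at most $\xi'Mn$ vertices of $S$ are not settled, where $\xi'=4/(\theta^2N)+\Delta^{2N+1}\eta$. We can make $\xi'$ arbitrarily small by choosing $N$ and then $\eta$.

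For a settled $u$, fix a tree $T_u$ that attains $e_u^L$. Let $g_u$ be the marginal of $\nu_{T_u}$ at $u$ if $\|\nu_{T_u}\|\le2$, and let $g_u=0$ otherwise. Column $i$ of $\bP$ is $M^{-1}\sum g_u$, summed over the settled $u\in\Pi^{-1}(i)$. This gives~(i).

By~(\ref{eq:slack}) and Lemma~\ref{lem:second} with empty $T_0$, we have $\EE\big|\|\nu_{T_u}\|-1\big|=o(1)$. So the truncation removes an expected mass $o(1)$. Before the truncation, the expected mass at a rank $r\le a(h'_u)$ is $1/a(h'_u)$ times the fraction of nowhere-zero solutions of $T_u$, and this fraction is $1-o(1)$. The distance in~(iii) is therefore at most $(\xi'+o(1))n$.

Now let $c$ be a check for which $\cN_S(c)$ is nonempty and settled. Let $T_c$ be the largest $S$-tree that contains $c$ and lies within distance $2L+1$ of $c$. Fix $u\in\cN_S(c)$. The tree $T_c$ contains $T_u$ and lies within distance $2L+2$ of $u$. Since $u$ is settled, $T_u$ minimizes $\phi_{h'}$ among the full subtrees of $T_c$ that contain $u$. Let $T_0\supseteq T_u$ be a maximal minimizer. Then
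\[
k(T_0)-k(T_u)=\sum_{u'\in U(T_0)\setminus U(T_u)}(1-h'_{u'}) .
\]
The left side is an integer and the right side is an integer multiple of $\theta$, so both are zero. Hence $T_0$ arises from $T_u$ by adding checks of degree two and variables with $A_{u'}=\ff^*$. It follows that $\nu_{T_0}$ and $\nu_{T_u}$ have the same marginal at $u$.

On subtrees of $T_c$, the function $\phi_{h'}$ takes values in a finite set that depends only on $\Delta,\theta,N$. By~(\ref{eq:slack}) and the maximality of $T_0$, Lemma~\ref{lem:second} applies to $T_0\subseteq T_c$ with a constant $\omega>0$. So the marginal of $\nu_{T_c}$ at $u$ is at expected distance $o(1)$ from $g_u$.

The marginals of $\nu_{T_c}$ at the vertices of $\cN_S(c)$, padded with zero columns, form a point of $\cK_{\Pi(c)}$. Sum these points over all such $c\in\Pi^{-1}(j)$, and divide by $M$. At most $\Delta\xi'Mn$ checks have a neighbor in $S$ that is not settled. Thus $\EE\sum_j\zeta_j\le(2\Delta^2\xi'+o(1))n$, which gives~(ii).

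\emph{Step 2: Model B.} For every $u\in S$, let $g_u$ be the uniform distribution on $A_u$, and form $\bP$ as before. Then~(i) and~(iii) are immediate. At a satisfied check with two neighbors in $S$, both heights are $1$, and the two distributions form a point of the local cone.

At a satisfied check $c$ with at least three neighbors in $S$, we have $\sum_{u\ne\ell}h'_u\ge1+\theta$ for each $\ell\in\cN_S(c)$. Give the weight $q/\prod_u|A_u|$ to each solution of $c$ in $\prod_uA_u$. Fix $\ell$, the label of its edge, and $\alpha\in A_\ell$. Let $Y$ be the number of these solutions with $x_\ell=\alpha$.

Suppose first that the other labels are uniform in all of $\ff$. Each vector in $\prod_{u\ne\ell}A_u$ completes $\alpha$ with probability $1/q$. Two such events are disjoint if the vectors are proportional, and independent otherwise. So the variance of $Y$ is at most its mean $\bar Y=q^{-1}\prod_{u\ne\ell}|A_u|\ge2^{-\Delta}q^\theta$, and $\EE|Y/\bar Y-1|=o(1)$. Conditioning on nonzero labels increases this by a factor of at most $2^\Delta$. The marginal weight of $\alpha$ is $Y/(\bar Y|A_\ell|)$, so the marginal at $\ell$ is at expected distance $o(1)$ from $g_\ell$. Hence $\EE\sum_j\zeta_j\le(\Delta\eta+o(1))n$, which gives~(ii).

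\emph{Step 3: Correction.} Write the distance between position $i$ and check $j$ as $2d(i,j)+1$. Put
\[
y_i=\max\Big\{\frac\epsilon4,\ 4(\Delta+1)\max_j\Big(\frac23\Big)^{d(i,j)}\zeta_j\Big\},
\]
and let $\bF\in\cK(\cH)$ be the matrix given by Lemma~\ref{lem:absorb}. Since $\zeta_j\le2\Delta$, its column sums are at most $12\Delta^2$. For the same reason, $y_i$ depends only on the checks within a distance determined by $\Delta$ and $\epsilon$. Consequently $\sum_iy_i\le\epsilon n/4+B'\sum_j\zeta_j$, where $B'$ depends only on $\Delta$ and $\epsilon$.

Take $\xi=\epsilon/(4B'+4)$. By~(ii) and~(iii), the expression between the absolute value signs in the theorem has its mean in $[-\epsilon n/2,\epsilon n/2]$. It is a sum of $n$ bounded terms, each independent of all but boundedly many others. Its variance is therefore $O(n)$, and Chebyshev's inequality completes the proof.
\end{IEEEproof}

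\section{Decoding Thresholds}\label{sec:thr}

We return to the schemes of Example~\ref{ex:schemes}. Fix a sequence of $\Delta$-bounded graphs with logarithmic girth.

\begin{definition}
LP decoding \emph{succeeds over large fields} if, for every sufficiently large $q$ allowed by the scheme, the word error probability tends to $0$ as $n\to\infty$. It \emph{fails over large fields} if this probability tends to $1$ instead. The probability includes the choice of the random bases or labels.
\end{definition}

The channel enters through its \emph{profile} $t:[0,1]\to\mathbb R$, which gives the typical cost of a symbol as a function of its exponent. In Schemes I and II, let $\Lambda$ be the base-two log-likelihood ratio of a bit, given that zero is sent, and put
\[
\psi(s)=\EE\log_2(1+2^{-s\Lambda}),\qquad t(h)=\sup_{s>0}\frac{h-\psi(s)}s .
\]
In Scheme III, put $t(h)=2C-2\sqrt{C(1-h)}$.

Let $\lambda_{(1)}\le\dots\le\lambda_{(q-1)}$ be the sorted costs at a position. Define $X=\max_r|\lambda_{(r)}|$ and
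\begin{align*}
Z^-&=\max_r\big(t(\log_qr)-\lambda_{(r)}\big)_+,\\
Z^+&=\sup_h\Big(\frac1{a(h)}\sum_{r\le a(h)}\lambda_{(r)}-t(h)\Big)_+ .
\end{align*}
The following lemma is a standard large-deviation computation, of the kind used in the study of guessing~\cite{Ar}.

\begin{lemma}\label{lem:profile}
In each scheme, $t$ is continuous and nondecreasing. It satisfies $t(h)\ge h-(1-C)$ for all $h$, and $t(h)<0$ for $h<1-C$. The variables $X$ are uniformly integrable in $q$. As $q\to\infty$, we have $\EE Z^+\to0$, and $\EE\,2^{sZ^-}\to1$ for each fixed $s>0$.
\end{lemma}
\begin{IEEEproof}
Consider Schemes I and II. The function $t$ is a supremum of increasing affine functions, with $t(0)=-\EE(-\Lambda)_+<0$ and $t(1)=\EE\Lambda/2$. So it is convex and continuous. By Gibbs' inequality and the symmetry of the channel, $\psi(s)\ge\psi(1)=1-C$. Hence $t(1-C)=0$. The two inequalities for $t$ follow by taking $s=1$ and by convexity.

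A bit pattern $z$ has cost $m^{-1}\sum_kz_k\Lambda_k$. Let $\psi_m$ be the empirical version of $\psi$. Summing $2^{-s\sum_kz_k\Lambda_k}$ over all $z$ gives $r2^{-sm\lambda_{(r)}}\le2^{m\psi_m(s)}$, that is,
\[
\lambda_{(r)}\ge(\log_qr-\psi_m(s))/s .
\]
Finitely many values of $s$ approximate $t$ uniformly. So $Z^-\to0$ in probability, by the law of large numbers.

For the upper bound, draw the bits $z_k$ independently, with $\Pr(z_k=1)=1/(1+2^{s\Lambda_k})$. The cost of $z$ converges in probability to $\tau(s)=\EE[\Lambda/(1+2^{s\Lambda})]$. Also, $-m^{-1}\log_2\Pr(z)$ converges in probability to $\chi(s)=\psi(s)+s\tau(s)$. So, with probability tending to one, at least $2^{m(\chi(s)-o(1))}$ patterns have cost at most $\tau(s)+o(1)$.

The functions $\tau$ and $\chi$ are continuous, and $\chi(0)=1$. Fix $h<1$. If $\chi(s)>h$ for all $s$, let $s\to\infty$, so that $\tau(s)\to t(0)\le t(h)$. Otherwise, let $s$ increase to the first $s_0$ with $\chi(s_0)=h$, where $\tau(s_0)\le t(h)$. In both cases, $\lambda_{(a(h))}\le t(h)+o(1)$ in probability. For $h=1$, the mean of all the costs converges to $t(1)$. By monotonicity in $h$ and continuity of $t$, we get $Z^+\to0$ in probability.

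The bound $X\le m^{-1}\sum_k|\Lambda_k|$ gives uniform integrability of $X$, and hence of $Z^+$. Finally, $Z^-\le t(1)+m^{-1}\sum_k(-\Lambda_k)_+$ and $\EE\,2^{(-\Lambda)_+}\le2$. Thus $\EE\,2^{sZ^-}\le2^{s(t(1)+1)}$ for all $s\le m$. This turns convergence in probability into the stated limits.

In Scheme III, $t(h)-h+1-C=(\sqrt C-\sqrt{1-h})^2$, and the claims about $t$ follow. The costs are $2C+\sqrt{2C/\ln q}\,(G_0-G_\alpha)$, with independent standard normal $G_\alpha$. For fixed $h<1$, concentration of the binomial distribution shows that the $a(h)$-th largest $G_\alpha$ is $(\sqrt{2(1-h)}+o(1))\sqrt{\ln q}$ in probability. The mean of all the costs converges to $t(1)$. So $Z^\pm\to0$ in probability, as before. Since $\Pr(\max_\alpha|G_\alpha|>x\sqrt{\ln q})\le2q^{1-x^2/2}$, each exponential moment of $X$ is bounded in $q$. The stated limits follow.
\end{IEEEproof}

\begin{lemma}\label{lem:decode}
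Let $\vartheta,\epsilon_0>0$ be constants.
\begin{enumerate}
\item Suppose that, on all covers of the graphs, every entropic labeling with at most $\epsilon_0|S|$ violated checks has $\sum_{u\in S}t(h_u)\ge\vartheta|S|$. Then LP decoding succeeds over large fields in each scheme.
\item Suppose that the check degrees are at least three, and that each graph has an entropic pseudocodeword on some $M$-cover with $\sum_{u\in S}t(h_u)\le-\vartheta Mn$. Then LP decoding fails over large fields in Schemes I and III. If all $\delta_{c,u}$ are zero, it also fails in Scheme II.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Choose $K$ such that $|t(x)-t(x')|\le\vartheta/2+K|x-x'|$ on $[0,1]$. Choose $\epsilon<\min\{1,\epsilon_0\}$ with $(K+\Delta)\epsilon<\vartheta/2$. The weights $Z_i^-$ are independent, so a path with $l$ positions has weight greater than $\epsilon l$ with probability at most $(2^{-s\epsilon}\EE\,2^{sZ^-})^l$. Taking first $s$ and then $q$ large, we may apply Lemma~\ref{lem:walk}. Combine it with Theorem~\ref{thm:nec}. With probability at least $1-2/n$, every nonzero pseudocodeword has cost at least
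\[
\sum_{u\in S}t(\rho_{\Pi(u)}(p_u))-\Delta\epsilon|S|\ge\Big(\frac\vartheta2-K\epsilon-\Delta\epsilon\Big)|S|>0 .
\]

2) Choose $K$ with $13\Delta^2\,\EE[X\mathbf 1[X>K]]\le\vartheta/5$ for all $q$. Choose $\epsilon$ such that $K\epsilon\le\vartheta/5$ and $t$ varies by at most $\vartheta/5$ on intervals of length $\epsilon$. Take $q$ so large that $\EE Z^+\le\vartheta/5$. Condition as in Example~\ref{ex:schemes}. Apply Theorem~\ref{thm:suf}, with $\gamma_i$ equal to the sorted costs divided by $K$ if $X_i\le K$, and $\gamma_i=0$ otherwise. With probability at least $1-B/n$,
\begin{multline*}
\langle\lambda,\bF\rangle\le\frac1M\sum_{u\in S}t(h'_u)+K\epsilon n\\
+\sum_{i\in\cI}\big(Z_i^++13\Delta^2X_i\mathbf 1[X_i>K]\big).
\end{multline*}
By the law of large numbers, the right side is at most $-\vartheta n/5+o(n)$ in probability.
\end{IEEEproof}

For a fixed graph $\graph_0$, called a \emph{protograph}, define
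\[
\mu(\graph_0,t)=\inf\frac1{|S|}\sum_{u\in S}t(h_u),
\]
where the infimum is over all entropic pseudocodewords on covers of $\graph_0$. This number does not involve the field. Its sign decides the outcome of decoding; we make no claim when it is zero.

\begin{theorem}\label{thm:proto}
Let $\graph_0$ be $\Delta$-bounded with check degrees at least three. Consider any sequence of covers of $\graph_0$ with logarithmic girth. If $\mu(\graph_0,t)>0$, then LP decoding succeeds over large fields in all three schemes. If $\mu(\graph_0,t)<0$, then it fails over large fields in Schemes I and III.
\end{theorem}
\begin{IEEEproof}
Let $\graph_0$ have $n'$ positions. If $\mu<0$, fix an entropic pseudocodeword on an $M$-cover of $\graph_0$ with $\sum_ut(h_u)<0$. Pull it back to the fiber product of this cover with $\graph$ over $\graph_0$. The product is an $M$-cover of $\graph$, and the sum is multiplied by $n/n'$. So part 2) of Lemma~\ref{lem:decode} applies.

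Let $\mu>0$, and consider an entropic labeling of a cover of $\graph_0$ with $v$ violated checks. We repair it as follows. Over each position of $\graph_0$, add $2\Delta v$ new support vertices with $e_u=1$ and $\delta_{c,u}=0$. Replace each violated check $c$ by $|\cN_S(c)|$ checks of the same type. Each of them joins one vertex of $\cN_S(c)$ to new vertices over two other positions. Every new vertex is used at most once for each check type.

For a given check type, between $\Delta v$ and $2\Delta v$ new vertices remain unused over each adjacent position, and their total number is even. By Lemma~\ref{lem:pairs}, they can be joined in pairs by further checks. All the new checks satisfy~(\ref{eq:main}). Adding inactive checks and vertices outside the support, so that all fibers have the same size, completes this structure to a cover.

We have obtained an entropic pseudocodeword by adding $2\Delta vn'$ vertices of height one. If $v\le\epsilon_0|S|$, the original labeling therefore has $\sum_ut(h_u)\ge(\mu-O(\epsilon_0))|S|$. For small $\epsilon_0$, part 1) of Lemma~\ref{lem:decode} applies.
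\end{IEEEproof}

When all positions see the same check degrees, the threshold has a closed form and depends on the channel only through $C$.

\begin{theorem}\label{thm:regular}
Consider a sequence of Tanner graphs with logarithmic girth in which the checks adjacent to every position have the fixed degrees $3\le d_1\le d_2\le\dots\le d_s$, where $s\ge2$. Let $h^*$ be given by~(\ref{eq:hstar}).
\begin{enumerate}
\item If $1-C<h^*$, then LP decoding succeeds over large fields in all three schemes.
\item If $1-C>h^*$, then it fails over large fields in Schemes I and III, and also in Scheme II if $d_1=d_2$.
\end{enumerate}
In particular, for regular graphs with check degree $d\ge3$ and variable degree at least two, the limiting threshold is $1-C=1/(d-1)$ in all three schemes.
\end{theorem}
\begin{IEEEproof}
If $1-C>h^*$, then $t(h^*)<0$. Apply part 2) of Lemma~\ref{lem:decode} to Example~\ref{ex:const}.

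For the first claim, take an entropic labeling with at most $\epsilon_0|S|$ violated checks. At a satisfied check of degree $d$, use~(\ref{eq:main}) with an $\ell$ that maximizes $e_\ell$. This gives
\[
\sum_{u\in\cN_S(c)}\Big(\delta_{c,u}+\Big(1-\frac1d\Big)e_u\Big)\ge\frac{|\cN_S(c)|}d .
\]
At a violated check, this inequality fails by at most one. Let $\bar e$ and $\bar h$ be the averages of $e_u$ and $h_u$ over $S$. Let $\bar\delta_k$ be the average of $\delta_{c,u}$ over the edges from $S$ to checks of degree $d_k$. Then $\bar h=\bar e+\sum_{k=1}^s\bar\delta_k$, and summation yields
\[
\bar\delta_k+(1-1/d_k)\,\bar e\ge1/d_k-\epsilon_0 .
\]
Add the inequality for $k=1$ to $h^*$ times the inequality for $k=2$. The coefficient of $\bar e$ becomes $1$, and $h^*\le1$. So
\[
\bar h\ge1/d_1+h^*/d_2-2\epsilon_0=h^*-2\epsilon_0 .
\]
Since $t(h)\ge h-(1-C)$, part 1) of Lemma~\ref{lem:decode} applies for small $\epsilon_0$.
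\end{IEEEproof}

\begin{example}
On the binary symmetric channel, the limiting crossover threshold of $(3,6)$-regular codes is about $0.031$. This is below the value $0.05$ that is guaranteed for binary codes on the same graphs~\cite{ADS}. For $(2,4)$-regular codes, which have the same design rate, it is about $0.061$. For $s=2$ and $(d_1,d_2)=(3,30)$, Scheme I has the threshold $1-C\approx0.345$, while the Shannon limit for the design rate is $1-C\approx0.367$.
\end{example}

The gap to capacity can be made arbitrarily small. As in~\cite{FS}, the construction below relies on strong constraints of constant size, but here each constraint is a single parity check over $\ff_q$.

\begin{theorem}\label{thm:cap}
In each of the three schemes, and for each $R\in(0,C)$, there is a sequence of Tanner graphs with bounded degrees and design rate at least $R$ on which LP decoding succeeds over large fields.
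\end{theorem}
\begin{IEEEproof}
Choose coprime integers $b'<b$ with $1-C<b'/b<1-R$. Divide the interval $[0,b']$ into $b$ equal intervals, one for each variable, and also into $b'$ unit intervals, one for each check. Join a variable to a check if the interiors of their intervals meet. The result is a tree, which we call a \emph{block}.

Let $\graph_0$ consist of $D$ blocks and one further check adjacent to all $Db$ variables. Its design rate is $1-b'/b-1/(Db)$, which is at least $R$ for large $D$. Take covers of $\graph_0$ with logarithmic girth. The variables of any cover are partitioned into copies of the block.

Consider an entropic labeling with at most $\epsilon_0|S|$ violated checks, and a copy that has no violated check. Let $S'$ be the part of $S$ in this copy, and let $V'$ be the set of checks of the copy that are adjacent to $S'$. Applying Lemma~\ref{lem:tree} to each component gives $\sum_{u\in S'}h_u\ge|V'|$. The intervals of $V'$ cover those of $S'$, so $|V'|\ge(b'/b)|S'|$.

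The remaining copies contain at most $b\epsilon_0|S|$ vertices of $S$. Hence the average height is at least $(b'/b)(1-b\epsilon_0)$, which exceeds $1-C$ for small $\epsilon_0$. Since $t(h)\ge h-(1-C)$, part 1) of Lemma~\ref{lem:decode} completes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{AHL} N. Alon, S. Hoory, and N. Linial, ``The Moore bound for irregular graphs,'' \emph{Graphs Combin.}, vol. 18, 2002.

\bibitem{Ar} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.

\bibitem{ADS} S. Arora, C. Daskalakis, and D. Steurer, ``Message-passing algorithms and improved LP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{DM} M. C. Davey and D. J. C. MacKay, ``Low-density parity check codes over GF($q$),'' \emph{IEEE Commun. Lett.}, vol. 2, 1998.

\bibitem{FS} J. Feldman and C. Stein, ``LP decoding achieves capacity,'' in \emph{Proc. ACM--SIAM Symp. Discrete Algorithms}, 2005.

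\bibitem{FWK} J. Feldman, M. J. Wainwright, and D. R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{FSBG} M. F. Flanagan, V. Skachek, E. Byrne, and M. Greferath, ``Linear-programming decoding of nonbinary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{GB} D. Goldin and D. Burshtein, ``Iterative linear programming decoding of nonbinary LDPC codes with linear complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{KLVW} R. Koetter, W.-C. W. Li, P. O. Vontobel, and J. L. Walker, ``Characterizations of pseudo-codewords of (low-density) parity-check codes,'' \emph{Adv. Math.}, vol. 213, 2007.

\bibitem{KV-block} R. Koetter and P. O. Vontobel, ``On the block error probability of LP decoding of LDPC codes,'' in \emph{Proc. Inf. Theory and Applications Workshop}, 2006.

\bibitem{Mar} G. A. Margulis, ``Explicit constructions of graphs without short cycles and low density codes,'' \emph{Combinatorica}, vol. 2, 1982.

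\bibitem{MRV} M. Mauhar, J. Rusinko, and Z. Vernon, ``H-representation of the Kimura-3 polytope for the $m$-claw tree,'' \emph{SIAM J. Discrete Math.}, vol. 31, 2017.

\bibitem{RU} V. Rathi and R. Urbanke, ``Density evolution, thresholds and the stability condition for non-binary LDPC codes,'' arXiv:cs/0511100.

\bibitem{RH} E. Rosnes and M. Helmling, ``Adaptive linear programming decoding of nonbinary linear codes over prime fields,'' arXiv:1708.06959.

\bibitem{ShSp} S. Shelah and J. Spencer, ``Zero-one laws for sparse random graphs,'' \emph{J. Amer. Math. Soc.}, vol. 1, 1988.

\bibitem{Sk} V. Skachek, ``Characterization of graph-cover pseudocodewords of codes over $\ff_3$,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{Sp} J. Spencer, ``Counting extensions,'' \emph{J. Combin. Theory Ser. A}, vol. 55, 1990.

\bibitem{VK} P. O. Vontobel and R. Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078.

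\bibitem{VK-bounds} P. O. Vontobel and R. Koetter, ``Bounds on the threshold of linear programming decoding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2006.

\end{thebibliography}

\end{document}
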